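# The Price of Visiting All Sensors in Age-Optimal UAV Data Collection with Battery Recharging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information freshness is lost if a UAV must visit all $S$ sensor nodes (SNs) before each return to its base station. We assume metric travel times, a common age cost $a^p$ averaged over the long run, energy use proportional to flight time, linear recharging, and a battery that lasts for twice the shortest tour. We determine the worst-case loss factor up to constants, for every fixed $p>0$ and uniformly in $S$ and the recharging speed. In the plane, for a fixed recharging speed, it has order $S^{1/(p+1)}$ for $p<\sqrt2$, order $S^{p/(p+2)}$ for $p>\sqrt2$, and order $(S\log S)^{\sqrt2-1}$ for $p=\sqrt2$. For linear cost we also find the leading constant. If one unit of flight and its recharging together take time $\eta$, the factor is asymptotic to $\eta\sqrt S/2$ as $S$ grows.

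## I. Introduction

### A. Motivations

A UAV can carry data from remote sensor nodes (SNs) to a base station (BS), where freshness is measured by the age of information (AoI). A common design visits every SN on every trip. Ahani, Yuan, and Zhao [1] pointed out, with two SNs on opposite sides of the BS, that this can be suboptimal. They therefore introduced age-optimal UAV scheduling (AUS), in which the UAV may return at any time to deliver data and recharge, and proved it NP-hard.

The works [2]–[6] are the closest to this issue. In [2], the visiting order of one trip through all SNs is optimized. In [3], such a trip is repeated, and the maximum AoI is approximated within $1.5$ among routes of this form. In [4], intermediate returns are allowed, and a $52\%$ gain in the age at delivery is reported numerically for ten SNs. The works [5], [6] concern patrolling without delivery or recharging. In [5], a shortest tour is shown to minimize the maximum latency for equal weights, and to lose up to a linear factor for unequal weights. In [6], it is noted that for a sum objective a shortest tour can be far from optimal even without weights.

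These works leave open the question behind the example in [1]: *how much can early returns gain when all SNs are equally important?* To our knowledge, no tight bound is known. The answer depends on the cost function, the recharging speed, and the dimension of the space.

### B. Contributions

We study the worst-case ratio $\Gamma$ between the best schedule that visits all SNs on every trip and the best unrestricted schedule. Under the assumptions listed in the abstract and detailed in Section II, we obtain the following.

- We determine $\Gamma$ up to constant factors, in $\mathbb R^d$ for each $d\ge2$ and in general metrics (Theorems 3, 4, and 7). In $\mathbb R^d$ there is a phase transition at $p=\sqrt{d/(d-1)}$, where a logarithmic factor appears.
- For $p=1$ and $S\ge\eta^2$, we prove $\eta\sqrt S/2-\eta/4\le\Gamma\le\eta\sqrt S/2+11/2$ (Theorems 5 and 8).
- We show that the loss is bounded by a constant whenever visiting any half of the SNs takes a constant fraction of the shortest tour (Theorem 3).

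## II. System Model

We consider a long-run version of AUS. The BS has index $0$ and the SNs form the set $\mathcal S=\{1,\dots,S\}$. The travel times $t_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Locations may coincide, although this is not essential (see Section IV).

A *trip* $R$ leaves the BS, samples some SNs without pausing, and delivers the samples when it ends at the BS. Denote by $\ell_R$ its length and by $e_R$ its ending time. A trip is *full* if it visits all SNs. Denote by $L(U)$ the length of a shortest trip through $U\subseteq\mathcal S$. This function is monotone and subadditive. We write $L=L(\mathcal S)$ and assume $L>0$.

One time unit of flight uses one unit of energy. Restoring it takes $\eta-1$ time units at the BS, where $\eta\ge1$. Partial recharging is allowed. The battery capacity $B$ is finite and satisfies $B\ge2L$, and all our bounds hold for every such $B$. For $B<L$ no full trip would be possible.

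A *schedule* is an energy-feasible sequence of trips and stays at the BS, with finitely many trips in any bounded interval. It starts with a full battery and zero ages. The age $a(s,t)$ is the time since the newest delivered sample of SN $s$ was taken. For a fixed $p>0$, the cost of a schedule is
$$\limsup_{T\to\infty}\frac1T\int_0^T\sum_{s\in\mathcal S}a(s,t)^p\,dt .$$

**Definition.** $\mathrm{OPT}$ is the infimum cost of all schedules, and $\mathrm{FULL}$ is the infimum cost of those using only full trips. The *price of full trips* $\Gamma$ is the supremum of $\mathrm{FULL}/\mathrm{OPT}$ over the instances with given $S$, $\eta$, and $p$. The supremum is taken either over Euclidean instances in $\mathbb R^d$, $d\ge2$, or over all metrics.

Schedules of full trips may wait and may vary their visiting order. We set $\alpha=d/(d-1)$ for $\mathbb R^d$ and $\alpha=1$ for general metrics, and define
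$$Z=\frac{S}{\eta^{p+1}},\qquad
G(Z)=\begin{cases}
Z^{1/(p+1)}, & p^2<\alpha,\\
Z^{1/(p+1)}(\log Z)^{p-1}, & p^2=\alpha,\\
Z^{p/(p+\alpha)}, & p^2>\alpha.
\end{cases}$$
Logarithms have base two. Constants hidden in $\lesssim$, $\gtrsim$, $O$, and $\Theta$ depend only on $p$ and $d$. Sections III and IV prove
$$\Gamma=\begin{cases}\Theta(S), & Z\le2,\\ \Theta\big(\eta^{p+1}G(Z)\big), & Z\ge2.\end{cases}\tag{1}$$

## III. Worst-Case Analysis

**Lemma 1.** *$\mathrm{OPT}$ and $\mathrm{FULL}$ are unchanged if only periodic schedules are allowed.*

*Proof.* Consider a schedule of finite cost $A$. There are arbitrarily large times $t$ at which all ages are at most $M=(A+1)^{1/p}$. Let $T$ be the departure time of the trip in progress at $t$, or $T=t$ if there is none. Every age at $t$ is at least $t-T$. Hence $T\ge t-M$, and all ages at $T$ are at most $M$.

Take the part of the schedule in $[0,T]$, append a stay of length $(\eta-1)B$, and repeat. Let $T_0$ be a time by which the original schedule has delivered a sample of every SN, and take $T>T_0$. Each period starts with a full battery and ages at most $M+(\eta-1)B$. On the part $[T_0,T]$ of a period, the ages equal the original ones. The rest of the period has an integrated cost bounded independently of $T$. Thus the new cost is at most $A+o(1)$ as $T\to\infty$. Only trips of the original schedule are used. ∎

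In the following, a periodic schedule is extended to all real times, and $\tau$ is uniformly random in one period. Denote by $\langle x_R\rangle$ the sum of $x_R$ over the trips of one period, divided by the period length. Energy balance gives
$$\langle\ell_R\rangle\le1/\eta.\tag{2}$$
For any periodic choice of numbers $m_R\ge0$, exchanging sum and integral gives a form of Little's law:
$$\mathbb E\sum_{R:\ e_R\le\tau<e_R+m_R}\ell_R=\langle\ell_Rm_R\rangle.\tag{3}$$
Denote by $r(\tau)$ the time since the current trip began, with $r(\tau)=0$ during a stay. Nothing is delivered during a trip, so
$$a(s,\tau)\ge r(\tau)\ \text{ for all }s,\qquad \mathbb E\,r(\tau)^p=\frac{\langle\ell_R^{p+1}\rangle}{p+1}.\tag{4}$$
The *carrier* of $s$ at $\tau$ is the last trip $R$ through $s$ with $e_R\le\tau$. It satisfies $\tau-e_R\le a(s,\tau)$.

**Lemma 2.** $\;S(\eta L)^p/(p+1)\le\mathrm{FULL}\le S(2\eta L)^p$.

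*Proof.* Flying a shortest full trip every $\eta L$ time units keeps all ages at most $\eta L+L$. Conversely, consider a schedule with $n$ full trips per period $P$. By (2), $P\ge n\eta L$. Let $m_1,\dots,m_n$ be the gaps between deliveries. By convexity, each SN costs at least
$$\frac{\sum_jm_j^{p+1}}{(p+1)P}\ge\frac{(P/n)^p}{p+1}\ge\frac{(\eta L)^p}{p+1}.\qquad∎$$

**Theorem 3.** *For $1\le j\le S$, let $L_j$ be the length of a shortest trip that misses fewer than $j$ SNs. If $L_j>0$, then*
$$\frac{\mathrm{FULL}}{\mathrm{OPT}}\le\frac{2S}{j}\Big(\frac{4L}{L_j}\Big)^p .$$
*In particular, $j=1$ gives $\Gamma\lesssim S$.*

*Proof.* Take a periodic schedule and let $m=\eta L_j/2$. If fewer than $j$ SNs have age at least $m$, the trips ending in $(\tau-m,\tau]$ visit all the other SNs, so their total length is at least $L_j$. By (2) and (3), this total has mean at most $L_j/2$. By Markov's inequality, with probability at least $1/2$ there are at least $j$ SNs of age at least $m$. Hence $\mathrm{OPT}\ge jm^p/2$, and Lemma 2 gives the claim. ∎

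For a sharper bound, we use the fact that
$$L(U)\lesssim x\,|U|^{1/\alpha}\quad\text{if all SNs of $U$ are within distance $x$ of the BS.}\tag{5}$$
For general metrics this follows from the triangle inequality. For $\mathbb R^d$ it follows from Few's theorem [7] that $n$ points of the unit cube have a tour of length $O(n^{1-1/d})$.

**Theorem 4.** *If $Z\ge2$, then $\Gamma\lesssim\eta^{p+1}G(Z)$.*

*Proof.* Consider a periodic schedule of finite cost $A$. Changing the unit of time does not change $\mathrm{FULL}/A$, so we may assume $A=S/\eta$. Lemma 2 then gives $\mathrm{FULL}/A\le2^p\eta^{p+1}L^p$. It remains to prove $L^p\lesssim G(Z)$. As $G(Z)\ge1$, we may assume $L\ge2$.

For $i\in\mathbb Z$, let class $i$ consist of the trips with $2^{i-1}<\ell_R\le2^i$. Let $w_i/\eta$ be the fraction of time spent on these trips. Denote by $U_i$ the random set of SNs whose carrier at $\tau$ is in class $i$, and put
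$$u_i=2^{ip}w_i,\qquad v_i=\frac1A\,\mathbb E\sum_{s\in U_i}a(s,\tau)^p .$$
By (4), $A\ge\frac{S}{\eta(p+1)}\sum_iw_i2^{(i-1)p}$. With (2) and the definition of $A$, we obtain
$$\sum_iw_i\le1,\qquad\sum_iv_i\le1,\qquad\sum_iu_i\le2^p(p+1).\tag{6}$$

We bound $L(U_i)$ by splitting $U_i$ at an age threshold $\eta z$, where $z>0$.

- The SNs of age below $\eta z$ are covered by the class-$i$ trips ending in $(\tau-\eta z,\tau]$. By (3), these trips have expected total length $w_iz$.
- The other SNs of $U_i$ have expected number at most $v_iA/(\eta z)^p=v_iZ/z^p$. They lie within distance $x_i=\min\{2^i,L\}$ of the BS.

By (5) and Jensen's inequality,
$$\mathbb E\,L(U_i)\lesssim w_iz+x_i\,(v_iZ/z^p)^{1/\alpha}.$$
If $w_iv_i=0$, then $U_i$ is almost surely empty. Otherwise, we choose $z$ to make the two terms equal. SNs whose carrier has length zero are at distance zero from the BS, so $L\le\sum_iL(U_i)$. Therefore
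$$L\lesssim Z^{1/(p+\alpha)}\sum_iy_i,\qquad y_i=\big(w_i^pv_ix_i^\alpha\big)^{1/(p+\alpha)}.\tag{7}$$

For $i\le0$ we have $y_i\le2^{i\alpha/(p+\alpha)}$, and these terms sum to $O(1)$. For $i\ge1$ we write
$$y_i=\big(u_i^pv_i\,c_i\big)^{1/(p+\alpha)},\qquad c_i=x_i^\alpha2^{-ip^2},$$
where $u_i^pv_i\lesssim1$ by (6). There are three cases.

- If $p^2>\alpha$, then $c_i\le2^{-i(p^2-\alpha)}$, so $\sum_iy_i\lesssim1$. By (7), $L^p\lesssim Z^{p/(p+\alpha)}$.

- If $p^2<\alpha$, then $c_i$ increases geometrically while $2^i\le L$, decreases geometrically once $2^i>L$, and never exceeds $L^{\alpha-p^2}$. Thus $\sum_iy_i\lesssim L^{(\alpha-p^2)/(p+\alpha)}$. By (7), $L^{p+p^2}\lesssim Z$, that is, $L^p\lesssim Z^{1/(p+1)}$.

- If $p^2=\alpha$, then $p\ge1$ and $p+\alpha=p(p+1)$. For $2^i>L$ we have $c_i=(L/2^i)^\alpha$, so these terms sum to $O(1)$. For $1\le i\le\log L$ we have $c_i=1$, and hence $y_i\le(u_i+v_i)^{1/p}$. Hölder's inequality and (6) give $\sum_iy_i\lesssim(\log L)^{1-1/p}$. By (7),
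$$L^p\lesssim Z^{1/(p+1)}(\log L)^{p-1}.$$
Since $\log L\le L$, this implies $L\lesssim Z$, and so $\log L\lesssim\log Z$.

In each case $L^p\lesssim G(Z)$. ∎

We next consider the special case of linear cost. We use Wolsey's bound [8], in the form without degree constraints (see [9]): if edge weights $x_e\ge0$ on a finite metric space put total weight at least $2$ on every nontrivial cut, then there is a tour of length at most $\frac32\sum_et_ex_e$.

**Theorem 5.** *For $p=1$, every metric instance satisfies*
$$\mathrm{FULL}\le\Big(\frac{\eta\sqrt S}{2}+\frac{11}{2}\Big)\mathrm{OPT}.$$

*Proof.* First, consider any full trip. Let $\Lambda$ be its length, and $D$ the sum over all SNs of the delay from sampling to delivery. Then
$$\mathrm{FULL}\le\eta S\Lambda/2+D.\tag{8}$$
Indeed, if $\Lambda\le B$, the right side is the cost of repeating the trip with period $\eta\Lambda$. If $\Lambda>B\ge2L$, we instead repeat a shortest full trip in the better of its two directions. This costs at most $\eta SL/2+SL/2\le\eta S\Lambda/2$.

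Now take a periodic schedule of finite cost $A$. Put $\sigma=\sqrt S$, $\bar a_s=\mathbb E\,a(s,\tau)$, and $q=\langle\ell_R^2\rangle/2>0$. By (4), $\bar a_s\ge q$ for all $s$, so $Sq\le A$. Denote by $\langle\cdot\rangle_s$ the restriction of $\langle\cdot\rangle$ to trips through $s$, and by $\lambda_s=\langle1\rangle_s$ the visit rate. Call $s$ *frequent* if $\lambda_s>1/(2q)$, and *rare* otherwise.

*Frequent SNs.* Shortcut every trip to its frequent SNs. Let $x_e$ be $2q$ times the rate at which the shortcut trips traverse edge $e$. Every nontrivial cut of the BS and the frequent SNs separates some frequent $s$ from the BS, so it has weight at least $4q\lambda_s>2$. By (2), $\sum_et_ex_e\le2q/\eta$. Hence one trip $R_0$ of length at most $3q/\eta$ visits all frequent SNs. It is empty if there are none.

*Rare SNs.* For a trip $R$ through a rare SN $s$, let $m_{Rs}$ be the time from $e_R$ to the end of the next trip through $s$. Then
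$$\langle m_{Rs}\rangle_s=1,\qquad\langle m_{Rs}^2\rangle_s/2\le\bar a_s .$$
Let $m_R$ be the largest $m_{Rs}$ over the rare SNs of $R$, with $m_R=0$ if there are none. Set $\ell_{Rs}=\ell_R$ for one maximizing $s$, and $\ell_{Rs}=0$ for the others. Expanding $(m-\sigma\ell-2q)^2\ge0$ gives
$$\sigma\ell m\le m^2/2+S\ell^2/2+2q\sigma\ell+2q^2-2qm .$$
We apply this to $(\ell_{Rs},m_{Rs})$ and take $\langle\cdot\rangle_s$. As $2q^2\lambda_s\le q$,
$$\sigma\langle\ell_{Rs}m_{Rs}\rangle_s\le(\bar a_s-q)+\frac S2\langle\ell_{Rs}^2\rangle_s+2q\sigma\langle\ell_{Rs}\rangle_s .$$
Each trip length is assigned to at most one SN, and $\bar a_s-q\ge0$ also holds for frequent SNs. Summing over the rare SNs therefore gives
$$\sigma\langle\ell_Rm_R\rangle\le(A-Sq)+Sq+2q\sigma/\eta .$$
A trip $R$ is the carrier of some rare SN exactly when $e_R\le\tau<e_R+m_R$. By (3), the total length $W$ of these carriers satisfies
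$$\mathbb E\,W\le A/\sigma+2q/\eta.\tag{9}$$

*A full trip.* Concatenate these carriers in chronological order and append $R_0$. Shortcut the result to a full trip, keeping each rare SN in its own carrier and each frequent SN in $R_0$. Its length is $\Lambda\le W+3q/\eta$.

For a rare SN $s$, the rest of its carrier and all later carriers were flown during $[\tau-a(s,\tau),\,\tau-r(\tau)]$. Its delay in the new trip is thus at most $a(s,\tau)-r(\tau)+3q/\eta$. By (4), this bound also holds for frequent SNs. Hence
$$\mathbb E\,D\le A-Sq+3Sq/\eta\le A+2Sq .$$
Taking expectations in (8) and using (9),
$$\mathrm{FULL}\le\frac{\eta S}2\Big(\frac A\sigma+\frac{5q}\eta\Big)+A+2Sq\le\Big(\frac{\eta\sigma}2+\frac{11}2\Big)A.\qquad∎$$

## IV. Schedule Design

We now construct instances and schedules that match the upper bounds. Some SNs are *remote*, and all others are *local*, meaning located at the BS. The local SNs act like the heavy center of the star in [5], and our interleaving of frequencies is similar to the binary walks used there.

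### A. Layered Schedules

**Lemma 6.** *Suppose the remote SNs are partitioned into layers $1,\dots,H$. Layer $i$ has $n_i$ SNs and is covered by trips of length at most $\ell_i$ each and at most $Y$ in total. Then, for any positive integers $\nu_1,\dots,\nu_H$,*
$$\frac{\mathrm{FULL}}{\mathrm{OPT}}\gtrsim\frac{SL^p}{\Phi},\qquad\Phi=\sum_{i=1}^H\Big(n_i(\nu_iHY)^p+\frac{Z\ell_i^p}{\nu_iH}\Big).$$

*Proof.* We may take each trip to be a shortest one on its SNs, so its length is at most $L\le B$. Divide time into slots of length $\eta Y$ and assign them cyclically to the layers. Layer $i$ uses every $\nu_i$-th of its slots. In such a slot, the UAV flies the trips of the layer and refills the battery after each one. This takes at most $\eta Y$ time. The ages in layer $i$ are then at most $\eta\nu_iHY+Y\le2\eta\nu_iHY$.

The local SNs are sampled by trips of length zero, just before each departure, just after each arrival, and every $\varepsilon$ time units during stays. Their ages are at most $\varepsilon$ during stays, and at most $\ell_i$ during a trip of layer $i$. These trips take at most a fraction $1/(\eta\nu_iH)$ of the time. Letting $\varepsilon\to0$ and using $S/\eta=\eta^pZ$,
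$$\mathrm{OPT}\le\sum_i\Big(n_i(2\eta\nu_iHY)^p+\frac{S\ell_i^p}{\eta\nu_iH}\Big)\le(2\eta)^p\,\Phi .$$
Lemma 2 completes the proof. ∎

### B. SN Placement

In $\mathbb R^d$, we put the BS at the origin and use grid blocks. For $x>0$ and $k\ge1$, let $b=\lceil k^{1/(d-1)}\rceil$ and
$$Q(x,k)=\frac xb\,\{b,\dots,2b-1\}^d\subset[x,2x)^d .$$
This block has $b^d\lesssim k^\alpha$ points. It consists of $b^{d-1}\lesssim k$ rows, each covered by one trip of length $O(x)$.

Suppose the remote SNs form blocks $Q(x_i,k_i)$, where the $x_i$ are distinct powers of $4$. Each point of block $i$ is then at distance at least $x_i/(2b_i)$ from every other location. Counting the edge of a full trip that leaves each such point gives
$$L\ge\sum_ib_i^d\,\frac{x_i}{2b_i}\ge\frac12\sum_ik_ix_i.\tag{10}$$

**Theorem 7.** *If $Z\le2$, then $\Gamma\gtrsim S$. If $Z\ge2$, then $\Gamma\gtrsim\eta^{p+1}G(Z)$. Hence (1) holds.*

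*Proof.* We use three placements.

*One remote SN.* Put it at distance $1/2$ from the BS, so that $H=n_1=\ell_1=Y=L=1$. With $\nu_1=\lceil Z^{1/(p+1)}\rceil$ we have $\Phi\le2\nu_1^p$, and Lemma 6 gives $\Gamma\gtrsim S/\nu_1^p$. This has order $S$ when $Z$ is bounded, and order $\eta^{p+1}Z^{1/(p+1)}$ when $Z\ge1$. It settles every bounded range of $Z$, the case $p^2<\alpha$, and the case $p^2=\alpha=1$.

From now on, $Z$ exceeds a large constant depending on $p$ and $d$. The next two placements use $o(Z)$ remote SNs. These are available because $S\ge Z$.

*One layer, for $p^2>\alpha$.* Let $k=\lceil Z^{1/(p+\alpha)}\rceil$. In $\mathbb R^d$, use the block $Q(1,k)$. For general metrics, use $k$ SNs at distance $1/2$ from the BS and distance $1$ from each other. In both cases $n_1\lesssim k^\alpha$, $\ell_1\lesssim1$, $Y\lesssim k$, and $L\ge k/2$. With $H=\nu_1=1$ we get $\Phi\lesssim k^{\alpha+p}+Z\lesssim Z$. Hence
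$$\Gamma\gtrsim Sk^p/Z\ge\eta^{p+1}Z^{p/(p+\alpha)} .$$

*Many layers, for $p^2=\alpha>1$.* This case arises only in $\mathbb R^d$. Let
$$H=\Big\lfloor\frac{\log Z}{4p(p+1)}\Big\rfloor,\qquad y=\Big(\frac{Z^{1/(p+1)}}{H}\Big)^{1/p}.$$
For large $Z$, we have $H\ge1$ and $4^H\le Z^{1/(2p(p+1))}\le y$. For $1\le i\le H$, let layer $i$ be $Q(4^i,\,y/4^i)$, and set $\nu_i=\lceil4^{ip}\rceil$. Then
$$n_i\lesssim(y/4^i)^{p^2},\qquad\ell_i\lesssim4^i,\qquad Y\lesssim y .$$
The number of remote SNs is $O(y^{p^2})=O(Z^{p/(p+1)})$. The powers of $4^i$ cancel in both terms of $\Phi$:
$$n_i(\nu_iHY)^p\lesssim H^py^{p(p+1)}=\frac ZH,\qquad\frac{Z\ell_i^p}{\nu_iH}\lesssim\frac ZH .$$
Thus $\Phi\lesssim Z$. By (10), $L\ge Hy/2$, and so
$$\Gamma\gtrsim\frac{S(Hy)^p}{Z}=\eta^{p+1}Z^{1/(p+1)}H^{p-1}\gtrsim\eta^{p+1}G(Z).$$

Together with Theorems 3 and 4, this gives (1). ∎

**Theorem 8.** *For $p=1$ and $S\ge\eta^2$, there is an instance on a line with $\mathrm{FULL}/\mathrm{OPT}\ge\eta\sqrt S/2-\eta/4$.*

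*Proof.* Use one remote SN at distance $1/2$, and visit it every $\sigma=\sqrt S$ time units. This is feasible because $\sigma\ge\eta$, and it gives that SN a mean age of $(\sigma+1)/2$. Serve the local SNs as in Lemma 6. The mean age of each tends to $1/(2\sigma)$ as $\varepsilon\to0$. Hence $\mathrm{OPT}\le\sigma+1/2$, while $\mathrm{FULL}\ge\eta S/2$ by Lemma 2. The ratio is at least $\eta S/(2\sigma+1)\ge\eta(2\sigma-1)/4$. ∎

**Remark.** The lower bounds on $\Gamma$ also hold if all locations must be distinct. Moving the local SNs to distinct points close to the BS does not decrease $L$, so the lower bound of Lemma 2 remains valid. For fixed $\varepsilon$, our schedules have finitely many trips per period. After the stays are lengthened to cover the extra energy, their cost changes by an arbitrarily small amount.

## V. Performance Evaluation

The following figures come from the theorems, not from simulation. Table I gives the order of $\Gamma$ in $S$ for fixed $\eta$.

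**Table I.** Order of the price of full trips.

| Cost exponent | Plane | General metric |
|---|---|---|
| $p=1/2$ | $S^{2/3}$ | $S^{2/3}$ |
| $p=1$ | $S^{1/2}$ | $S^{1/2}$ |
| $p=\sqrt2$ | $(S\log S)^{\sqrt2-1}$ | $S^{2-\sqrt2}$ |
| $p=2$ | $S^{1/2}$ | $S^{2/3}$ |

The price is not monotone in $p$. Below the threshold $p=\sqrt\alpha$, its order is attained by visiting one distant SN rarely. Above the threshold, it is attained by cutting a long tour into short trips. At the threshold in $\mathbb R^d$, logarithmically many distance scales contribute equally.

Slow recharging makes early returns more valuable, because nearby SNs can be refreshed while the battery fills for a long trip. The flight and charging times used in [1], 25 and 50 minutes, correspond to $\eta=3$. For $p=1$, Theorems 5 and 8 then give $6.75\le\Gamma\le13$ for $S=25$, and $29.25\le\Gamma\le35.5$ for $S=400$.

Large gains require an uneven deployment. If every trip through at least half of the SNs has length at least $\delta L$, Theorem 3 with $j=\lceil S/2\rceil$ gives $\mathrm{FULL}/\mathrm{OPT}\le4(4/\delta)^p$ for all $S$ and $\eta$.

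## VI. Conclusion

For metric travel times, a common power cost, linear recharging, and $B\ge2L$, we have determined up to constants the worst-case long-run loss from visiting all SNs on every trip. In the plane the loss changes regime at $p=\sqrt2$, and for linear cost it is asymptotic to $\eta\sqrt S/2$. Its exact value for finite $S$, and its leading constants for $p\ne1$, remain open.

## References

[1] G. Ahani, D. Yuan, and Y. Zhao, "Age-optimal UAV scheduling for data collection with battery recharging," arXiv:2005.00252, 2020.

[2] J. Liu, X. Wang, B. Bai, and H. Dai, "Age-optimal trajectory planning for UAV-assisted data collection," in *IEEE INFOCOM Workshops*, 2018, pp. 553–558.

[3] C.-C. Lin, M. Günzel, and J.-J. Chen, "Optimizing age-of-information in piggyback networks with recurrent data generation," arXiv:2505.14968, 2025.

[4] Y. Liao and V. Friderikos, "Energy and age Pareto optimal trajectories in UAV-assisted wireless data collection," arXiv:2106.03822, 2021.

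[5] S. Alamdari, E. Fata, and S. L. Smith, "Persistent monitoring in discrete environments: Minimizing the maximum weighted latency between observations," arXiv:1202.5619, 2012.

[6] D. Kempe and M. Klein, "A class of weighted TSPs with applications," arXiv:1808.00621, 2018.

[7] L. Few, "The shortest path and the shortest road through $n$ points," *Mathematika*, vol. 2, pp. 141–144, 1955.

[8] L. A. Wolsey, "Heuristic analysis, linear programming and branch and bound," *Math. Programming Study*, vol. 13, pp. 121–134, 1980.

[9] M. X. Goemans and D. J. Bertsimas, "Survivable networks, linear programming relaxations and the parsimonious property," *Math. Programming*, vol. 60, pp. 145–166, 1993.
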